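\documentclass[amsmath,amssymb,aps,pre,reprint]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Fst}{F_{\rm ST}}

\begin{document}

\title{When Neither Can Invade: Bistability of Risk-Averse and Risk-Prone Strategies in Structured Populations under Fluctuating Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a large well-mixed population evolving by pairwise comparison, a fluctuating environment ranks two strategies: the one with the higher mean fitness can invade and the other cannot. We prove that population structure can destroy this ranking, even though selection is frequency independent and the same everywhere. For the Fermi process on a $d$-dimensional lattice of demes with two slowly switching environments, we determine the phase diagram, except on its boundaries, from direction-dependent front speeds. Between the two phases in which one strategy invades lies a band in which neither can. For $d\ge2$ and nearest-neighbor migration between sufficiently large demes, the band has positive width whenever the gain and the loss differ in size. The same holds with one individual per site, for suitable payoffs, if the range or the dimension is large. Under periodic switching the bistability survives weak mutation of arbitrary bias, although each environment alone has a unique stationary state. In the infinite island model, mutual exclusion occurs around the whole line of equal mean fitness, for every switching rate, every deme size $N\ge2$ and every migration probability $0<m<1$. There it follows from an inequality: the growth rate of a rare type is strictly less than $1-\Fst$ times its mean selective advantage.
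\end{abstract}

\maketitle

\section{Introduction}

Seasons, droughts and courses of antibiotics reward different traits at different times. An organism may perform evenly in all conditions, as a risk-averse generalist, or do well in some and badly in others, as a risk-prone specialist. The classical way to compare such strategies is to give each a number, its long-run growth rate or geometric mean fitness, and to expect the larger number to win \cite{Lewontin,Gillespie}.

In a finite population, the chance of fixation also depends on the size and duration of the fluctuations \cite{Ashcroft,Cvijovic,Danino}. Calvo, Mu\~noz and Galla \cite{Calvo} examined this dependence for a specialist mutant in a well-mixed population of generalists, with Fermi dynamics and a two-state environment. They described how the line separating favored from disfavored mutants moves with the switching rate and with the asymmetry between gains and losses. Their discussion raises the question of which quantity a successful strategy optimizes.

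Less is known when competition is local. Mean front speeds have been used to compare strategies during expansion into empty territory \cite{Villa}, and fixation has been studied in metapopulations with fluctuating carrying capacity \cite{Asker}. Much of the theory concerns coexistence, which fluctuations can promote through lottery competition, seasonal differences in life history or spatially varying selection \cite{Chesson,Svardal,Chan,Biswas}.

Here we add population structure to the model of Ref.~\cite{Calvo} and find the opposite of coexistence. On an open set of parameters, the specialist cannot invade the generalist and the generalist cannot invade the specialist. The outcome is then decided by which was there first. Such bistability is usually attributed to positive frequency dependence, but the payoffs here depend neither on frequency nor on position. We prove four results.

(i) On a lattice, under sufficiently slow switching, a type invades if its time-averaged front speed is positive in every direction. It dies out if that speed is negative in a single direction. The neutral line is therefore replaced by a band (Theorem~\ref{th:phase}).

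(ii) Inside the band, slow periodic switching and weak mutation give at least two distinct periodic states. Two dynamics that each forget their initial condition alternate to produce one that remembers it forever (Theorem~\ref{th:mut}).

(iii) The band has positive width in every dimension $d\ge2$, for nearest-neighbor migration between large enough demes, as soon as the gain and the loss are unequal. With one individual per site, it has positive width for suitable payoffs if the range or the dimension is large (Theorem~\ref{th:open}).

(iv) In the infinite island model, neither slow switching nor large demes are needed. Mutual exclusion occurs for every switching rate and every deme size $N\ge2$ (Theorem~\ref{th:island}).

Several ingredients are known. Linear growth with an asymptotic shape in a \emph{constant} environment was proved by Bramson and Griffeath \cite{BG}, and the weak-selection speed was obtained by comparison with branching random walks \cite{DZ,Foo}. That direction-dependent interface motion can stabilize two phases on an open set of parameters goes back to Toom \cite{Toom}; see also Refs.~\cite{Bennett,Liu}. The closest precedent for our lattice mechanism is the ``squeezing codes'' of Lake and Ro \cite{Lake}. These are rules built to expand one state along one axis and the other state along another, with stability proved for synchronous updates and observed numerically for asynchronous ones. In our model, updates are asynchronous, both types always use the same neighborhood, and only a scalar selection coefficient changes. To our knowledge, it has not been shown before that this is enough to produce bistability.

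\section{Model definition and setup}

\subsection{Demographic dynamics}

Individuals are of type $A$ (mutant) or $B$ (resident) and live in demes of $N$ individuals. At rate one, each individual chooses a competitor. It is replaced by an offspring of that competitor with probability $g$ if the competitor is of type $A$, and with probability $1-g$ if it is of type $B$. As in Ref.~\cite{Calvo},
\begin{equation}
g=\frac{1}{1+e^{-\beta a}},
\end{equation}
where $a$ is the payoff of $A$, the payoff of $B$ is zero, and $\beta>0$ is fixed. We consider two population structures.

On the \emph{lattice} there is one deme at each site of $\Z^d$, and $x_v$ denotes the site of individual $v$. Individual $v$ chooses $w$ with probability $q(x_w-x_v)/N$. The kernel $q$ is a symmetric probability distribution whose support is finite and generates $\Z^d$. Nearest-neighbor migration means
\begin{equation}\label{eq:nn}
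q(0)=1-m,\qquad q(\pm e_i)=\frac{m}{2d},\qquad 0<m\le1 .
\end{equation}
For $N=m=1$ this is the biased voter model of Williams and Bjerknes \cite{WB}.

In the \emph{island model} \cite{Wright} there are infinitely many demes. The competitor is drawn uniformly from the individual's own deme with probability $1-m$, and from the population at large with probability $m$.

There is no mutation except in Sec.~\ref{sec:mut}.

\subsection{Switching environments}

The whole population experiences the same environment $\omega\in\{1,2\}$, in which the mutant has payoff $a_\omega$, with $a_1<0<a_2$. We call
\begin{equation}
s_\omega=|2g_\omega-1|=\tanh(\beta|a_\omega|/2)\in(0,1)
\end{equation}
the strength of selection, and we call an interval of constant environment a season. The environment spends a fraction $p_\omega\in(0,1)$ of the time in state $\omega$. Under \emph{random} switching it jumps from $1$ to $2$ at rate $\nu p_2$ and from $2$ to $1$ at rate $\nu p_1$. Under \emph{periodic} switching, seasons of lengths $p_1/\nu$ and $p_2/\nu$ alternate.

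\subsection{Invasion and exclusion}

A type \emph{invades} if, starting from one individual in a population of the other type, it survives forever with positive probability. It is \emph{excluded} if it dies out almost surely from every finite initial set.

The mean fitness of the mutant in the sense of Ref.~\cite{Calvo} is $p_1g_1+p_2g_2=(1+\bar s)/2$, where
\begin{equation}
\bar s=p_2s_2-p_1s_1 .
\end{equation}
In an infinite well-mixed population, a rare mutant is a linear birth-death process with rates $g$ and $1-g$. Hence $A$ invades and $B$ is excluded if $\bar s>0$, and the reverse holds if $\bar s<0$ \cite{Kendall}.

By \emph{bistability} we mean that both types are excluded. This differs from the usage in Ref.~\cite{Calvo}, where the word describes alternating dominance during boom-and-bust cycles.

\section{Invasion on a lattice: Analytical results}

\subsection{General formalism}

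Trace the potential ancestors of an individual backward through a season of strength $s$. Each of them jumps at rate $(1-s)/2$ and produces a further potential ancestor at rate $s$. In both cases the target is drawn like a competitor, and ancestors that meet merge. The individual has the favored type exactly when one of its potential ancestors had that type at the start of the season.

Start this process in the deme at the origin. For a unit vector $n$, let $M_t(n)$ be the largest value of $n\cdot x_w$ among the potential ancestors $w$ after a time $t$. The limit
\begin{equation}\label{eq:c}
c(s,n)=\lim_{t\to\infty}\E M_t(n)/t
\end{equation}
exists, and is positive, continuous and even in $n$ (Appendix~\ref{app:speed}). It is the speed at which the favored type advances across a flat front with normal $n$.

Write $c_\omega(n)=c(s_\omega,n)$. The time-averaged speed of a mutant front is
\begin{equation}
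V(n)=p_2c_2(n)-p_1c_1(n).
\end{equation}
Its sign is governed by two thresholds,
\begin{equation}
\rho_-=\min_{|n|=1}\frac{c_1(n)}{c_2(n)},\qquad
\rho_+=\max_{|n|=1}\frac{c_1(n)}{c_2(n)} .
\end{equation}
When $\rho_-<p_2/p_1<\rho_+$, the function $V$ takes both signs.

\subsection{Slow-switching limit}

\begin{theorem}\label{th:phase}
Fix $d\ge1$, $N\ge1$, the kernel $q$, and parameters $(a_1,a_2,p_2)$ with $p_2/p_1\ne\rho_\pm$. There is $\nu_0>0$, which can be chosen locally uniformly in $(a_1,a_2,p_2)$, such that the following holds for random or periodic switching with $0<\nu\le\nu_0$.
\begin{enumerate}
\item[(a)] If $p_2/p_1>\rho_+$, then $A$ invades and $B$ is excluded.
\item[(b)] If $p_2/p_1<\rho_-$, then $B$ invades and $A$ is excluded.
\item[(c)] If $\rho_-<p_2/p_1<\rho_+$, both types are excluded.
\end{enumerate}
With positive probability, an invading type fills a ball of linearly growing radius at all large times. For an excluded type, the probability of surviving until time $t$ decays exponentially in $t$. Its fixation probability from one individual, on a torus of side $L$, decays exponentially in $L$.
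\end{theorem}

The proof is in Appendix~\ref{app:phase}. A finite group of mutants lies between two parallel fronts of any chosen orientation. If $V(n)<0$, the two fronts with normals $\pm n$ approach each other and eliminate the group, however quickly it spreads in other directions. A finite group of residents is eliminated in the same way along a direction with $V(n)>0$.

In summary, invading requires winning in all directions, whereas resisting invasion requires winning in only one. In case (c), both fixation probabilities lie far below the neutral value $1/(NL^d)$.

\subsection{Influence of mutation}\label{sec:mut}

Now let each $A$ turn into $B$ at rate $u_A$, and each $B$ into $A$ at rate $u_B$. Invaders then appear everywhere and at all times, and neighboring groups of them can merge.

\begin{theorem}\label{th:mut}
Assume case (c) of Theorem~\ref{th:phase}, with periodic switching and $0<\nu\le\nu_0$. For every $\gamma\in(0,1/2)$ there is $u_0>0$ such that, whenever $u_A,u_B\le u_0$, every individual at every time is of type $A$ with probability
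\begin{itemize}
\item at most $\gamma$ if the population starts as all $B$;
\item at least $1-\gamma$ if it starts as all $A$.
\end{itemize}
In particular, at least two distinct distributions are invariant under the evolution over one period.
\end{theorem}

The proof is in Appendix~\ref{app:mut}. No relation between $u_A$ and $u_B$ is assumed.

Environmental change and demographic noise are both needed. Suppose that $u_A,u_B>0$. In a frozen environment the stationary state is unique (Appendix~\ref{app:mut}). Without demographic noise, the log-odds $z$ of a spatially uniform mutant frequency obeys
\begin{equation}
\dot z=2g(t)-1+u_B(1+e^{-z})-u_A(1+e^{z}).
\end{equation}
Any two solutions approach each other at rate at least $2\sqrt{u_Au_B}$. The deterministic lattice dynamics preserves order, so nonuniform solutions are trapped between uniform ones, and there is a single periodic state.

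\subsection{Large demes, long ranges and high dimensions}

The band in case (c) is empty exactly when $c_1$ and $c_2$ are proportional. This is always so for $d=1$. In higher dimensions, the shape of a growing cluster can depend on the strength of selection.

\begin{theorem}\label{th:open}
For every kernel $q$, as $N\to\infty$ the speed $c(s,n)$ converges uniformly in $n$ to
\begin{equation}\label{eq:cinf}
c^\infty(s,n)=\inf_{\lambda>0}\frac1\lambda\Big[s+\frac{1+s}{2}\sum_z q(z)\big(e^{\lambda n\cdot z}-1\big)\Big].
\end{equation}
Moreover, $\rho_-<\rho_+$ in each of the following cases.
\begin{enumerate}
\item[(a)] $d\ge2$, migration is nearest-neighbor with any $m\in(0,1]$, $|a_1|\neq a_2$, and $N$ is sufficiently large.
\item[(b)] $d\ge2$, $N=1$, $q$ is uniform on $\{-R,\dots,R\}^d$, the payoffs are suitably chosen, and $R$ is sufficiently large.
\item[(c)] $N=1$, migration is nearest-neighbor with $m=1$, $s_\omega=\sigma_\omega/d$ for fixed positive $\sigma_1\ne\sigma_2$, and $d$ is sufficiently large.
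\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:open}. As an example, take $d=2$, $m=0.1$, $s_1=0.5$ and $s_2=0.05$. The limiting ratio $c_1/c_2$ is about $4.52$ along a diagonal and $4.83$ along an axis. Values of $p_2/p_1$ between these two ratios give bistability for large demes and slow switching, while the well-mixed threshold is $p_2/p_1=10$. The band can be much wider: in case (a), with $s_2\ll m\ll s_1$, the ratio $\rho_+/\rho_-$ can be made to exceed any number below $\sqrt d$.

In summary, in each of these three settings the bistable region contains an open set of parameters $(a_1,a_2,p_2,\nu)$.

\section{Arbitrary switching rates and deme sizes}

In the island model, invasion is described by a branching process of demes, since emigrants of a rare type always arrive in a deme free of that type. Put $\kappa=(1-m)/N$. A deme with $k$ mutants
\begin{itemize}
\item gains one at rate $g\kappa k(N-k)$;
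\item loses one at rate $(1-g)[\kappa k(N-k)+mk]$;
\item seeds a new deme with one mutant at rate $gmk$.
\end{itemize}
The invasion exponent $\Lambda_A$ is the upper limit of $t^{-1}$ times the logarithm of the expected number of mutants, given the environmental history. The exponent $\Lambda_B$ is defined with $g$ replaced by $1-g$. A type with a negative exponent is excluded.

Under neutrality, two members of a deme share an ancestor with probability
\begin{equation}
\Fst=\frac{1}{1+\alpha},\qquad \alpha=\frac{mN}{1-m}.
\end{equation}
It is well known that subdivision reduces weak, constant selection by the factor $1-\Fst$ to first order \cite{Cherry,Whitlock}. This approximation turns out to be an upper bound for selection of any strength and any time dependence.

\begin{theorem}\label{th:island}
Consider the infinite island model with $N\ge2$ and $0<m<1$.
\begin{enumerate}
\item[(a)] For every piecewise constant history $g(t)\in(0,1)$, the expected number of descendants of one mutant at time $t$ is at most
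\begin{equation}
C\exp\Big\{(1-\Fst)\int_0^t[2g(r)-1]\,dr\Big\},
\end{equation}
where $C$ depends only on $N$ and $m$.
\item[(b)] For random or periodic switching at any rate $\nu>0$ there is $\delta>0$, locally uniform in $(a_1,a_2,p_2,\nu)$, such that almost surely
\begin{equation}\label{eq:island}
\begin{aligned}
\Lambda_A&\le(1-\Fst)\,\bar s-\delta,\\
\Lambda_B&\le-(1-\Fst)\,\bar s-\delta .
\end{aligned}
\end{equation}
\end{enumerate}
Consequently, the two types can never both invade, and every parameter point with $\bar s=0$ has a neighborhood in which both are excluded.
\end{theorem}

The proof, in Appendix~\ref{app:island}, finds a norm on reproductive values whose logarithmic growth rate equals $(1-\Fst)(2g-1)$ minus a dissipation term. Informally, a rare type clusters during good seasons and spends part of its advantage competing with itself. During bad seasons its clusters thin out, which exposes it more fully to the other type. This penalty falls on whichever type is rare.

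\section{Bet-hedging and gambling in structured populations}

Ref.~\cite{Calvo} calls a gamble safe when the favorable environment is the more frequent one, and risky otherwise. Both kinds can raise the fixation probability in a finite well-mixed population under slow switching. A lattice of large demes treats them differently.

By Eq.~\eqref{eq:cinf}, $c^\infty(s,n)$ is strictly increasing in $s$, while $c^\infty(s,n)/s$ is strictly decreasing. For large $N$ it follows that
\begin{equation}
\begin{aligned}
1<\rho_-\le\rho_+<s_1/s_2 &\quad\text{if } s_2<s_1,\\
s_1/s_2<\rho_-\le\rho_+<1 &\quad\text{if } s_2>s_1 .
\end{aligned}
\end{equation}
Under slow switching, a safe gambler with $\rho_+<p_2/p_1<s_1/s_2$ therefore invades an infinite population despite having the lower mean fitness. A risky gambler with $s_1/s_2<p_2/p_1<\rho_-$ is excluded despite having the higher mean fitness.

In the island model, Eq.~\eqref{eq:island} shows that a higher mean fitness is necessary for invasion but not sufficient. By contrast, a mutant with any constant $g>1/2$ invades, because its total number is a time-changed random walk that steps up with probability $g$. A fluctuating mutant in the bistable region with $\bar s>0$ can thus pass from certain extinction to possible invasion by giving up its variance together with part of its mean advantage. This is bet-hedging in the strict sense, and it occurs at every switching rate.

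\section{Summary and conclusions}

We have shown that, with local competition and demographic noise, frequency-independent fluctuating selection can make two strategies each resistant to the other. On a lattice under slow switching, the cause is that strong and weak selection produce growth shapes that are not proportional. In the island model, the cause is a penalty on rarity that is present at every switching rate. In these bistable regions the strategies cannot be ranked by their ability to invade.

Some questions remain open. We have not proved that $\rho_-<\rho_+$ for the nearest-neighbor model with $N=1$ in two or three dimensions, although Theorems~\ref{th:phase} and~\ref{th:mut} reduce its bistability to that inequality. We give no useful estimate of how large the demes or how slow the switching must be on a lattice. We also do not treat the boundaries $p_2/p_1=\rho_\pm$, or mutation under random switching.

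\onecolumngrid
\appendix

\section{Potential ancestors and front speeds}\label{app:speed}

\subsection{Graphical construction}

We use the standard graphical construction and duality of the biased voter model \cite{BG,Foo}. Each individual $v$ carries a rate-one Poisson process of marks. A mark consists of a competitor $w$ and an independent uniform variable $\xi\in[0,1]$. At the mark, $v$ takes the type of $w$ if $w$ is of type $A$ and $\xi<g$, or if $w$ is of type $B$ and $\xi<1-g$.

In a season of strength $s$, a mark with $\xi<(1-s)/2$ makes $v$ copy $w$. A mark with $(1-s)/2\le\xi<(1+s)/2$ leaves $v$ with the favored type if and only if $v$ or $w$ had it. Other marks do nothing. These operations are monotone, so the set $A_t$ of mutants is an increasing function of $A_0$. We write $B_t$ for the set of residents.

Reading the marks backward from a set $S$ gives the set $\zeta^S_t$ of potential ancestors. It is never empty if $S$ is nonempty, and $\zeta_t^S=\bigcup_{v\in S}\zeta_t^v$. Its dynamics is invariant under translations, under $x\mapsto-x$, and under relabeling within demes. Fix an individual $o$ at the origin, and write $\Ball(x,r)$ for the set of individuals within distance $r$ of $x$.

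For a time interval of length $t$, define $\Gamma^v_t$ by starting from $\{v\}$ at its end and, going backward, adding the competitor of every mark of a current member. Then $\zeta_t^v\subset\Gamma^v_t$. Throughout the interval, the type of $v$ depends only on the marks and initial types of members of $\Gamma_t^v$. Let $K_0=\max\{e^{|z|}:q(z)>0\}$ and $K=K_0+1$. Each member adds a new one at rate at most one, so
\begin{equation}\label{eq:cone}
\E\sum_{w\in\Gamma_t^v}e^{|x_w-x_v|}\le e^{K_0t},\qquad
\Pp\big(\Gamma_t^v\not\subset\Ball(x_v,Kt)\big)\le e^{-t}.
\end{equation}
Since $q$ is symmetric, the same bounds hold for the set reached from $v$ by following marks forward in time.

\subsection{Existence of the speed}

\begin{lemma}\label{le:speed}
The limit in Eq.~\eqref{eq:c} exists and equals $\sup_{t>0}\E M_t(n)/t$, and $M_t(n)/t\to c(s,n)$ in $L^1$. The speed is even and $K_0$-Lipschitz in $n$, and $0<c(s,n)\le K_0$.
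\end{lemma}

\begin{proof}
Restarting from an ancestor that attains the maximum gives
\begin{equation}\label{eq:super}
M_{t+r}\ge M_t+M'_r ,
\end{equation}
where $M'_r$ is an independent copy of $M_r$. By Eq.~\eqref{eq:cone} and Jensen's inequality, $\E\max_{w\in\zeta^o_t}|x_w|\le K_0t$. Fekete's lemma gives the limit and its expression as a supremum. The same bound gives $c\le K_0$ and the Lipschitz property, and evenness follows from the symmetry of $q$.

Iterate Eq.~\eqref{eq:super} with blocks of length $T$. The law of large numbers gives $\limsup_t\E(c-M_t/t)_+\le c-\E M_T/T$, which tends to zero as $T\to\infty$. Together with $\E M_t/t\to c$, this proves convergence in $L^1$.

Finally, follow one ancestor, and at each branching move to the new ancestor if this increases $n\cdot x$. This shows that $c\ge s\sum_zq(z)(n\cdot z)_+>0$.
\end{proof}

\begin{lemma}\label{le:steer}
There are $\delta_0,C_0>0$ such that $\Pp(w\in\zeta^o_r)\ge\delta_0$ whenever $r\ge C_0(1+|x_w|)$.
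\end{lemma}

\begin{proof}
Follow one ancestor, and at each branching move to the new ancestor if it is strictly closer to $x_w$. Let $X_r$ be the position relative to $x_w$, let $\mathcal L$ be its generator, and put $\varphi(x)=e^{b|x|}$. The ordinary jumps are symmetric, so for small $b$ and large $|x|$,
\[
\frac{\mathcal L\varphi(x)}{\varphi(x)}=-bs\sum_zq(z)\Big(-z\cdot\frac{x}{|x|}\Big)_++O\big(b/|x|+b^2\big).
\]
The sum is bounded below by a positive constant. For a small fixed $b$ we therefore have $\mathcal L\varphi\le-\delta\varphi+C$ everywhere, with $\delta>0$, and hence $\E\varphi(X_r)\le e^{b|x_w|-\delta r}+C/\delta$.

If $r-1\ge b|x_w|/\delta$, then $X_{r-1}$ lies in a fixed ball with probability at least $1/2$. From anywhere in that ball, the ancestor reaches $w$ by ordinary jumps in the remaining unit of time with probability bounded below.
\end{proof}

\subsection{Exponential bounds}

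\begin{lemma}\label{le:exp}
Fix $s$, a unit vector $n$ and $\epsilon>0$, and write $c=c(s,n)$. For every sufficiently small $\lambda>0$ there is $C$ such that, for all $t\ge0$,
\begin{equation}\label{eq:exp}
\E e^{-\lambda M_t(n)}\le Ce^{-\lambda(c-\epsilon)t},\qquad
\E\sum_{w\in\zeta_t^o}e^{\lambda n\cdot x_w}\le Ce^{\lambda(c+\epsilon)t}.
\end{equation}
The speed is continuous in $s$, and $\lambda$ and $C$ can be kept fixed when $s$ varies in a small neighborhood.
\end{lemma}

\begin{proof}
Both left-hand sides are submultiplicative in $t$, the first by Eq.~\eqref{eq:super} and the second because $\zeta^S=\bigcup_{v\in S}\zeta^v$. For $\lambda\le1$, both are at most $e^{K_0t}$.

\emph{First bound.} Choose $T$ with $\E M_T>(c-\epsilon)T$. For small $\lambda$ we have $\E e^{-\lambda M_T}\le e^{-\lambda(c-\epsilon)T}$, and submultiplicativity extends this to all $t$.

\emph{Second bound.} Fix $\eta>0$ so small that $\eta\sqrt d<\min(\epsilon/4,1/8)$ and $cC_0\eta\sqrt d<\epsilon/4$. For large $T$ let $\ell=\lceil\eta T\rceil$, and let $Q_j$ be the set of individuals in the cube $\ell j+\{0,\dots,\ell-1\}^d$. Let $E_T$ be the event that $\zeta_T^{Q_0}$ contains some $w$ with $n\cdot x_w\ge(c+\epsilon/4)T$.

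We first show that $\Pp(E_T)\to0$. Put $r=C_0(1+\ell\sqrt d)$, run $\zeta^o$ for a time $r+T$, and condition on the marks used during the last $T$ units. If these marks lead from some $v\in Q_0$ to such a $w$, then by Lemma~\ref{le:steer} we have $v\in\zeta_r^o$ with conditional probability at least $\delta_0$. Hence
\[
\delta_0\,\Pp(E_T)\le\Pp\big(M_{r+T}\ge(c+\epsilon/4)T\big).
\]
The right-hand side tends to zero by Lemma~\ref{le:speed} and the choice of $\eta$.

For a finite set $S$ define
\[
Y(S)=\sum_{j:\,S\cap Q_j\neq\emptyset}e^{\lambda\ell\,n\cdot j},\qquad \chi=\E Y(\zeta_T^{Q_0}).
\]
Filling each cube that meets $S$ shows that $\E Y(\zeta_T^S)\le\chi Y(S)$. At time $kT$, the second left-hand side in Eq.~\eqref{eq:exp} is therefore at most $N\ell^de^{\lambda\ell\sqrt d}\chi^k$. It suffices to prove that $\chi\le e^{\lambda(c+\epsilon)T}$.

Set $\lambda=\vartheta/T$ with $\vartheta$ fixed. The number of cubes with $|\ell j|\le2KT$ is at most a constant $J$ that depends on neither $T$ nor $\vartheta$. Outside $E_T$, every cube met by $\zeta_T^{Q_0}$ has $\ell\,n\cdot j\le(c+\epsilon/2)T$. For a cube with $|\ell j|>2KT$ and for $v\in Q_0$, $w\in Q_j$, we have $|x_w-x_v|\ge\frac78|\ell j|$. Once $\lambda\le1/4$, this gives $e^{\lambda|\ell j|}\le e^{|x_w-x_v|-KT}$. Using Eq.~\eqref{eq:cone} for these distant cubes,
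\[
\chi\le Je^{\vartheta(c+\epsilon/2)}+Je^{2K\vartheta}\,\Pp(E_T)+N\ell^de^{-T}.
\]
Choose $\vartheta$ with $e^{\vartheta\epsilon/2}\ge2J$. Then $\chi\le e^{\vartheta(c+\epsilon)}$ for all large $T$, that is, for all small $\lambda$.

\emph{Dependence on $s$.} Apply the two bounds with $\epsilon/4$. At one large time $T'$, they then hold strictly with $C=1$ and with $\epsilon/2$ in place of $\epsilon$. At this fixed time both left-hand sides are continuous in $s$, by using the same marks and dominated convergence. Submultiplicativity now gives both bounds for all $t$ and all $s'$ near $s$, with a common $C$ and with speeds $c(s,n)\mp\epsilon/2$. Jensen's inequality yields $|c(s',n)-c(s,n)|\le\epsilon/2$, which proves the last assertion.
\end{proof}

\section{Phase diagram in the slow-switching limit}\label{app:phase}

\subsection{A bound on fronts}

Fix $\epsilon>0$ and a finite set of unit vectors closed under $n\mapsto-n$. Choose $\lambda$ and $C\ge2$ so that Eq.~\eqref{eq:exp} holds for these vectors and for both $s_1$ and $s_2$. We condition on the environmental history.

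Suppose that at some time $\Pp(w\in A)\le We^{-\lambda n\cdot x_w}$ for all $w$, and that the environment then stays constant for a time $t$. The potential ancestors over that interval are independent of the configuration at its start.

In environment 2, $v$ ends as a mutant only if some potential ancestor was a mutant. A union bound gives
\[
\Pp(v\in A)\le W\,\E\sum_{w\in\zeta_t^v}e^{-\lambda n\cdot x_w}\le CWe^{\lambda(c_2(n)+\epsilon)t}e^{-\lambda n\cdot x_v}.
\]
In environment 1, $v$ ends as a mutant only if all its potential ancestors were mutants, including the one farthest in the direction $n$. Hence
\[
\Pp(v\in A)\le We^{-\lambda n\cdot x_v}\,\E e^{-\lambda M_t(n)}\le CWe^{-\lambda(c_1(n)-\epsilon)t}e^{-\lambda n\cdot x_v}.
\]
Both kinds of season preserve the exponential form of the bound, so the two estimates can be iterated.

Call an interval of length $t$ \emph{regular} if it meets at most $3\nu t+3$ seasons and the time it spends in state 2 is within $\epsilon t/(2K_0)$ of $p_2t$. Under periodic switching, every sufficiently long interval is regular. Under random switching, the probability of being irregular decays exponentially in $t$, from either initial state. This follows from the standard large deviation bounds for occupation times of a finite Markov chain and for a Poisson process of rate $\nu$.

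Let
\[
\nu_0=\frac{\lambda\epsilon}{3\ln C}.
\]
If $\nu\le\nu_0$, the factors $C$ accumulated over a regular interval multiply to at most $C^3e^{\lambda\epsilon t}$. On such an interval we obtain
\begin{equation}\label{eq:front}
A_0\subset\{w:n\cdot x_w\le b\}\quad\Longrightarrow\quad
\Pp(v\in A_t)\le C^3\exp\Big\{\lambda\big[b+(V(n)+3\epsilon)t-n\cdot x_v\big]\Big\}.
\end{equation}
The same statement holds for $B$, with $-V$ in place of $V$. Below, $\epsilon$ is constrained only by strict inequalities involving $V$. By Lemma~\ref{le:exp}, $\nu_0$ can therefore be chosen locally uniformly in the parameters.

\subsection{Exclusion}

Suppose that $V(n)<0$ for some $n$. Choose $\epsilon$ with $V(n)<-6\epsilon$, and use the directions $\pm n$. Let $A_0\subset\Ball(0,r)$. For each $v$, apply Eq.~\eqref{eq:front} with the sign for which $\pm n\cdot x_v\ge0$. If $[0,t]$ is regular, then
\[
\Pp(v\in A_t)\le C^3e^{\lambda(r-3\epsilon t)} .
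\]
By the forward version of Eq.~\eqref{eq:cone}, the mutants stay in $\Ball(0,r+Kt)$ up to time $t$, except with probability at most $|A_0|e^{-t}$. Summing over this ball, and adding the probability that $[0,t]$ is irregular, shows that $\Pp(A_t\neq\emptyset)$ decays exponentially.

For the torus, take $t=L/(4K)$ with $L$ large. The processes on the torus and on $\Z^d$ can be coupled to agree until a mutant leaves $\Ball(0,L/4)$. Except with probability exponentially small in $L$, the mutants die out by time $t$ without leaving that ball.

\subsection{Invasion}

Suppose that $V(n)>0$ for all $n$, and choose $\epsilon$ with $6\epsilon<\min_nV(n)$. Use a finite set of directions that comes within $\epsilon/(2K)$ of every unit vector.

Suppose that, at the start of a regular interval of length $t$, all individuals in the cap
\[
\{w:\ |x_w-x_v|\le Kt,\ \ n\cdot(x_w-x_v)>2\epsilon t\}
\]
are mutants. Monotonicity, Eq.~\eqref{eq:cone} and Eq.~\eqref{eq:front} for $B$ then give
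\begin{equation}\label{eq:cap}
\Pp(v\in B_t)\le C^3e^{-\lambda\epsilon t}+e^{-t}.
\end{equation}

Now let $\Ball(0,r)$ be filled with mutants, and put $t=\epsilon r/(2K^2)$, so that $Kt\le r/2$. We claim that every $v\in\Ball(0,r+\epsilon t)$ has a cap inside $\Ball(0,r)$. This is clear if $|x_v|<r/2$. Otherwise choose $n$ within $\epsilon/(2K)$ of $-x_v/|x_v|$. For a point $x_v+z$ of the cap,
\[
|x_v+z|\le|x_v|+z\cdot\frac{x_v}{|x_v|}+\frac{|z|^2}{2|x_v|}\le r+\epsilon t-\frac32\epsilon t+\frac{K^2t^2}{r}=r ,
\]
which proves the claim.

By Eq.~\eqref{eq:cap}, the larger ball $\Ball(0,r+\epsilon t)$ is filled at time $t$, except with probability exponentially small in $r$. By Eq.~\eqref{eq:cone}, with an error of the same kind, $\Ball(0,r/2)$ stays filled throughout the interval. On iteration the radii grow geometrically, and the failure probabilities sum to less than $1/2$ if the first radius is large. A single mutant fills any given ball by time one with positive probability. Thus $A$ invades, and with positive probability it fills a linearly growing ball at all large times.

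Both arguments apply to $B$, with $-V$ in place of $V$. Since $V(n)$ has the sign of $p_2/p_1-c_1(n)/c_2(n)$, Theorem~\ref{th:phase} follows on taking the smaller of the values of $\nu_0$ needed for the two types. \hfill$\square$

\section{Stability under mutation}\label{app:mut}

We use two published results.

\emph{Toom's theorem} (Theorems 5 and 6 of Ref.~\cite{Toom}; see also Theorem 2 and Proposition 3 of Ref.~\cite{SST}). Let $Z_+,Z_-\subset\Z^d$ be finite nonempty sets with disjoint convex hulls. Declare each $(j,k)\in\Z^d\times\{0,1,\dots\}$ good, independently with probability $p$. Put $\sigma_0\equiv1$. Let $\sigma_{k+1}(j)=1$ if $(j,k)$ is good and $\sigma_k\equiv1$ on at least one of the sets $j+Z_+$ and $j+Z_-$, and let $\sigma_{k+1}(j)=0$ otherwise. Then $\inf_{j,k}\Pp(\sigma_k(j)=1)\to1$ as $p\to1$.

\emph{Domination by product measures} \cite{LSS}. For a fixed dimension and range of dependence, a $\{0,1\}$-valued field whose marginals are all at least $p'$ dominates an independent field of density $p$, where $p\to1$ as $p'\to1$.

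Represent mutations by additional Poisson marks that set the type of an individual. This preserves monotonicity. Take $n$ and $\epsilon$ as in the exclusion argument for $A$, so that $V(\pm n)<-6\epsilon$. Let $T$ be a large multiple of the period. Use the cubes $Q_j$ of side $\ell=\lceil\eta T\rceil$, now with $\eta=\epsilon/(2\sqrt d)$, so that $\ell\sqrt d\le\epsilon T$.

Call $(j,k)$ good if the following hold on the interval $[kT,(k+1)T]$.
\begin{enumerate}
\item $\Gamma_T^v\subset\Ball(x_v,KT)$ for every $v\in Q_j$.
\item There is no mutation mark in $\Ball(\ell j,(K+\epsilon)T)$.
\item For both signs, the process without mutation, started at time $kT$ from $A=\{w:\pm n\cdot(x_w-\ell j)\le\epsilon T\}$, has no mutant in $Q_j$ at time $(k+1)T$.
\end{enumerate}
This event depends only on the marks of individuals in $\Ball(\ell j,(K+\epsilon)T)$ during the interval. The range of dependence is therefore bounded independently of $T$. By Eqs.~\eqref{eq:cone} and \eqref{eq:front}, the probability that $(j,k)$ is not good is at most
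\[
N\ell^d\big(e^{-T}+2C^3e^{-\lambda\epsilon T}\big)+2u_0T\,\big|\Ball(0,(K+\epsilon)T)\big| .
\]
This can be made arbitrarily small by choosing first $T$ and then $u_0$.

Let $Z=\{i\in\Z^d:|i|\le(K+2\epsilon)/\eta\}$ and $Z_\pm=\{i\in Z:\pm n\cdot i>0\}$. These sets do not depend on $T$, and $Z_+$ and $Z_-$ have disjoint convex hulls. Every $w\in\Ball(\ell j,(K+\epsilon)T)$ lies in a cube $Q_{j+i}$ with $i\in Z$. If in addition $\pm n\cdot(x_w-\ell j)>\epsilon T$, then $i\in Z_\pm$.

Suppose that $(j,k)$ is good and that, for one of the two signs, the cubes indexed by $j+Z_\pm$ are free of mutants at time $kT$. Within $\Ball(\ell j,(K+\epsilon)T)$, the mutants then lie in the corresponding half-space of condition 3. By conditions 1--3 and monotonicity, $Q_j$ is free of mutants at time $(k+1)T$.

Starting from all $B$, the indicator that $Q_j$ is free of mutants at time $kT$ thus dominates Toom's process driven by the good events. That process is increasing in the field of good events. The two cited results show that $Q_j$ contains a mutant at time $kT$ with arbitrarily small probability, uniformly in $j$ and $k$.

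At an intermediate time, $v\in Q_j$ is a resident if $(j,k)$ is good and the cubes indexed by $j+Z$ were free of mutants at time $kT$. Since $Z$ is fixed, we obtain $\Pp(v\in A_t)\le\gamma$ for all $v$ and $t$. The argument from all $A$ is identical, using a direction with $V(n)>0$.

By monotonicity, the distributions at multiples of the period converge from each of the two uniform initial states. The evolution over one period is Feller, by Eq.~\eqref{eq:cone}, so both limits are invariant. They differ because $\gamma<1/2$. This proves Theorem~\ref{th:mut}. \hfill$\square$

For comparison, freeze the environment and remove each potential ancestor when it meets a mutation mark. The type of $v$ at time $t$ can depend on the initial state only if some ancestor remains and none has met a mark creating the favored type. While any ancestor remains, such marks are met at rate at least $\min(u_A,u_B)$. The event therefore has probability at most $e^{-\min(u_A,u_B)t}$, and the stationary state is unique when both rates are positive.

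\section{Front speeds in the branching limit}\label{app:open}

\subsection{Removing coalescence}

If potential ancestors are not merged, they form a branching random walk that contains $\zeta^o_t$. Its projection on $n$ satisfies $\E\sum e^{\lambda n\cdot x}=e^{t\Phi(\lambda)}$, where $\Phi(\lambda)$ is the bracket in Eq.~\eqref{eq:cinf}. We use the Hammersley--Kingman--Biggins theorem \cite{HKB}: for a supercritical branching random walk that cannot die out, with $\Phi$ finite, the rightmost position divided by $t$ converges almost surely to $\inf_{\lambda>0}\Phi(\lambda)/\lambda$.

Consider a sequence of models, possibly with space and time rescaled, that has the following two properties on every bounded time interval.
\begin{enumerate}
\item The projected branching random walk converges in law to a branching random walk with exponent $\Phi_\infty$, and $\Phi\to\Phi_\infty$ pointwise.
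\item The probability that two of its particles ever occupy the same individual tends to zero.
\end{enumerate}
Then the rescaled speeds converge to $c_*=\inf_{\lambda>0}\Phi_\infty(\lambda)/\lambda$.

Indeed, Jensen's inequality gives $c\le\Phi(\lambda)/\lambda$ for each $\lambda>0$, so $\limsup c\le c_*$. For the other direction, $M_t$ converges in law to the maximum $M_t^\infty$ of the limiting walk. The means converge too, because $\E e^{|M_t|}\le e^{t\Phi(1)}+e^{t\Phi(-1)}$ is bounded. Lemma~\ref{le:speed} gives $c\ge\E M_t/t$, so $\liminf c\ge\E M_t^\infty/t$ for every $t$. Finally, $M_t^\infty/t$ converges in $L^1$ by the proof of Lemma~\ref{le:speed}, and its limit is $c_*$ by the cited theorem.

When $N\to\infty$ with $q$ fixed, the projected walk does not depend on $N$. Each of its finitely many jumps and branchings lands on a given individual with probability at most $1/N$. Both properties hold, which proves Eq.~\eqref{eq:cinf}. The convergence is uniform in $n$ because the Lipschitz constant $K_0$ does not depend on $N$.

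\subsection{The three cases}

To prove $\rho_-<\rho_+$, it suffices to find two directions whose limiting ratio of speeds differs between the two environments. Define
\[
f(y)=\inf_{\lambda>0}\frac{y+\cosh\lambda-1}{\lambda}.
\]
The minimizer satisfies $y=\lambda\sinh\lambda-\cosh\lambda+1$ and increases with $y$. At the minimizer, $f=\sinh\lambda$ and $f'=1/\lambda$. Therefore
\[
\frac{yf'(y)}{f(y)}=1-\frac{\tanh(\lambda/2)}{\lambda},
\]
which increases strictly from $1/2$ to $1$. Integrating with respect to $\ln y$ shows that, for every $k>1$,
\begin{equation}\label{eq:ratio}
\frac{f(ky)}{\sqrt k\,f(y)}\quad\text{increases strictly from $1$ to $\sqrt k$ as $y$ goes from $0$ to $\infty$.}
\end{equation}

\emph{Case (a).} Insert the kernel \eqref{eq:nn} into Eq.~\eqref{eq:cinf} and put $y=2s/[(1+s)m]$, which is strictly increasing in $s$. The speeds along an axis and along the main diagonal are
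\[
\frac{(1+s)m}{2}\,\frac{f(dy)}{d}\qquad\text{and}\qquad\frac{(1+s)m}{2}\,\frac{f(y)}{\sqrt d}.
\]
Their ratio is \eqref{eq:ratio} with $k=d$, so it differs between the environments whenever $s_1\neq s_2$. Taking $y$ large in one environment and small in the other gives the statement about $\sqrt d$ in the main text.

\emph{Case (b).} Measure space in units of $R$. The steps converge in law to the uniform distribution on $[-1,1]^d$, and each lands on a given site with probability at most $(2R+1)^{-d}$. Both properties therefore hold. The projection of a limiting step on $n$ has second moment $1/3$ and fourth moment $m_4(n)=\frac13-\frac2{15}\sum_in_i^4$. With $y=2s/(1+s)$, expanding the infimum for small $y$ gives the limiting speed
\[
\frac{1+s}{2}\sqrt{\frac{2y}{3}}\,\Big[1+\frac34m_4(n)\,y+O(y^2)\Big].
\]
The ratio between the axis and diagonal speeds tends to one as $y\to0$, but differs from one for small $y>0$. It therefore takes different values at some pair $s_1,s_2$.

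\emph{Case (c).} Let $s=\sigma/d$, measure time in units of $d$, and take $n$ in the plane of $e_1$ and $e_2$. In this plane, the limiting walk jumps to each of the four neighbors at rate $1/4$ and branches without displacement at rate $\sigma$. Thus
\[
\Phi_\infty(\lambda)=\sigma+\frac12\sum_{i=1,2}\big[\cosh(\lambda n_i)-1\big].
\]
The law of the number of branchings by a given rescaled time does not depend on $d$. Given the genealogy and the event times, the difference between two lineages performs a simple random walk on $\Z^d$ from the moment they split. Its probability of ever returning to zero vanishes as $d\to\infty$, so both properties hold. The limiting speeds along $e_1$ and $(e_1+e_2)/\sqrt2$ are $f(2\sigma)/2$ and $f(\sigma)/\sqrt2$. Their ratio is \eqref{eq:ratio} with $k=2$. This completes the proof of Theorem~\ref{th:open}. \hfill$\square$

\section{Invasion exponents in the island model}\label{app:island}

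\subsection{An exact differential equation}

Fix a final time $t$ and the environmental history. Let $N\psi_k(r)$ be the expected number of mutants at time $t$ that descend from a deme with $k$ mutants at time $t-r$. Then $\psi_0=0$, $\psi_k(0)=k/N$ and, with $g=g(t-r)$,
\begin{equation}\label{eq:psi}
\partial_r\psi_k=\kappa k(N-k)\big[g(\psi_{k+1}-\psi_k)-(1-g)(\psi_k-\psi_{k-1})\big]+mk\big[g\psi_1-(1-g)(\psi_k-\psi_{k-1})\big].
\end{equation}
Generating functions are known to turn Moran dynamics into an exact second-order equation \cite{HV}. We use the polynomial
\[
\Psi(x)=\sum_{k=0}^N\psi_k\binom Nkx^k(1-x)^{N-k}.
\]
Under this transform,
\begin{align*}
k(N-k)(\psi_{k+1}-\psi_k)&\ \mapsto\ x(1-x)\big[(N-1)\Psi'+(1-x)\Psi''\big], & k(\psi_k-\psi_{k-1})&\ \mapsto\ x\Psi',\\
k(N-k)(\psi_k-\psi_{k-1})&\ \mapsto\ x(1-x)\big[(N-1)\Psi'-x\Psi''\big], & k\psi_1&\ \mapsto\ x\Psi'(0).
\end{align*}
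Put $h=\Psi/x$. This is a polynomial of degree less than $N$, positive on $[0,1]$, and $h\equiv1$ at $r=0$. Since $m=\kappa\alpha$, Eq.~\eqref{eq:psi} becomes
\begin{equation}\label{eq:h}
\kappa^{-1}\partial_rh=\mathcal Gh+(2g-1)\big[(N-1)(1-x)+\alpha\big]h ,
\end{equation}
where $\mathcal G=g\,\mathcal G_++(1-g)\,\mathcal G_-$ and
\begin{align*}
\mathcal G_+\varphi&=(1-x)^2(x\varphi)''+(N-1)x(1-x)\varphi'+\alpha[\varphi(0)-\varphi],\\
\mathcal G_-\varphi&=x(1-x)(x\varphi)''-(N-1)x(1-x)\varphi'-\alpha x\varphi' .
\end{align*}

\subsection{A dissipated norm}

Write $\langle\varphi\rangle=\alpha\int_0^1\varphi(x)(1-x)^{\alpha-1}dx$, and let $I(\varphi)=\langle[(1+\alpha)x-1]\varphi\rangle$. For smooth $\varphi$, integration by parts gives
\begin{align*}
\langle x(1-x)\varphi'\rangle&=I(\varphi),\\
\langle(1-x)^2(x\varphi)''+\alpha[\varphi(0)-\varphi]\rangle&=\alpha I(\varphi),\\
\langle x(1-x)(x\varphi)''-\alpha x\varphi'\rangle&=-\alpha I(\varphi).
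\end{align*}
Consequently,
\begin{equation}\label{eq:adj}
\langle\mathcal G\varphi\rangle=(2g-1)(N-1+\alpha)\,I(\varphi).
\end{equation}
Choose the exponent
\[
\theta=\frac{(1+\alpha)(N-1+\alpha)}{N-1}>1,
\]
and set $\|h\|=\langle|h|^\theta\rangle^{1/\theta}$. The chain rule for the differential terms, and convexity of $h\mapsto h^\theta$ for the term $\alpha[\varphi(0)-\varphi]$, give
\begin{equation}\label{eq:chain}
\mathcal G(h^\theta)-\theta h^{\theta-1}\mathcal Gh\ \ge\ \theta(\theta-1)D(x)h^{\theta-2}(h')^2,
\end{equation}
where $D(x)=x(1-x)[g(1-x)+(1-g)x]$.

Multiply Eq.~\eqref{eq:h} by $\theta h^{\theta-1}$, average, and use Eqs.~\eqref{eq:adj} and \eqref{eq:chain}. The coefficient of $(2g-1)h^\theta$ inside the average is
\[
(N-1+\alpha)\big[(1+\alpha)x-1\big]+\theta\big[(N-1)(1-x)+\alpha\big]=(\theta-1)(N-1+\alpha).
\]
The dependence on $x$ cancels by the choice of $\theta$. Since $\kappa(N+\alpha)=1$,
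\[
\frac{\kappa(\theta-1)(N-1+\alpha)}{\theta}=\frac{\kappa\alpha(N+\alpha)}{1+\alpha}=1-\Fst .
\]
We arrive at
\begin{equation}\label{eq:diss}
\partial_r\ln\|h\|\le(1-\Fst)(2g-1)-\kappa(\theta-1)\frac{\langle Dh^{\theta-2}(h')^2\rangle}{\langle h^\theta\rangle}.
\end{equation}
All norms on a finite-dimensional space are equivalent, so $N\max_k\psi_k\le C\|h\|$ with $C=C(N,m)$. Dropping the last term in Eq.~\eqref{eq:diss} and integrating proves part (a) of Theorem~\ref{th:island}, and also the corresponding bound for any finite initial set.

\subsection{Strict inequality}

Fix $\tau>0$ and $g\in(0,1)$ with $g\ne1/2$. Run Eq.~\eqref{eq:psi} for a time $\tau$, starting from any nonnegative vector with $\|h\|=1$. The linear system is irreducible, so $h$ is positive on $[0,1]$ for every $r>0$, and Eq.~\eqref{eq:diss} applies.

The dissipation term cannot vanish throughout $(0,\tau)$. If it did, $h$ would be constant in $x$ at all those times, and so would $\partial_rh$. We would also have $\mathcal Gh=0$. But then the right-hand side of Eq.~\eqref{eq:h} would depend on $x$, because $N\ge2$ and $g\neq1/2$. Therefore
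\[
(1-\Fst)(2g-1)\tau-\ln\|h(\tau)\|>0 .
\]
The left-hand side is continuous in $g$ and in the initial vector, which ranges over a compact set. It is thus bounded below by some $\delta_1>0$, uniformly for $g$ in small neighborhoods of $g_1$ and $g_2$.

By linearity, each season of length at least $\tau$ improves the bound in part (a) by a factor $e^{-\delta_1}$. Take $\tau<\min(p_1,p_2)/\nu$. The long-run number of such seasons per unit time is $2\nu$ under periodic switching. Under random switching it is almost surely $\nu p_1p_2(e^{-\nu p_1\tau}+e^{-\nu p_2\tau})$. Both quantities are positive and continuous in the parameters.

The time average of $2g-1$ converges almost surely to $\bar s$. This gives the bound on $\Lambda_A$ in Eq.~\eqref{eq:island}, with a locally uniform $\delta>0$. Replacing $g$ by $1-g$ gives the bound on $\Lambda_B$. At least one of the two bounds is always negative, and both are negative when $(1-\Fst)|\bar s|<\delta$. This proves Theorem~\ref{th:island}. \hfill$\square$

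\end{document}
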